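\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cone}{\mathcal{C}_{(1)}}
\newcommand{\Ctwo}{\mathcal{C}_{(2)}}
\newcommand{\dlo}{\underline{d}}
\newcommand{\dup}{\bar{d}}
\newcommand{\pto}{\xrightarrow{\PR}}

\title{One Landmark for Both Bounds: A Short Proof of Distance Preservation in Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
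\maketitle

\begin{abstract}
Landmark-based embeddings estimate shortest-path distances from stored distances to randomly sampled sets of nodes. Le, Ruiz, and Dhara showed that on supercritical inhomogeneous random graphs, with finitely many types or with an $L^2$ kernel, roughly $n^{1-\varepsilon}$ rounds of sampling give $(1\pm\varepsilon)$-distortion for a random pair of nodes. We give a short proof that treats both estimators and both models together. A single landmark, close to one node and at nearly the typical distance from the other, certifies both bounds. We find it by applying one elementary growth estimate twice. The only fact about random graphs that the proof imports is that there is a unique giant component, which changes little when few nodes are deleted. No branching-process coupling, estimate of neighborhood intersections, step-function sandwich, or theorem on typical distances is invoked.
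\end{abstract}

\section{Introduction}

Distance queries on a large network can be answered approximately from a compact representation of its nodes. In a \emph{landmark-based} embedding, each node stores its distances to a few random sets of reference nodes. The triangle inequality then turns two such records into a lower and an upper estimate of the distance. The question is how many coordinates a given accuracy requires.

\citet{LRD26} address this question for \emph{inhomogeneous random graphs} (IHGs). Their main result is that, for any $\varsigma>0$, dimension of order $n^{1-\varepsilon+\varsigma}\log n$ gives $(1\pm\varepsilon)$-distortion for a random pair with high probability (w.h.p.). It is stated for finitely many types in their Theorems~4.1 and~4.2, and for $L^2$ kernels in their Theorem~5.2. Their proof bounds every type in every neighborhood layer from both sides, starting from a branching-process coupling and a Kesten--Stigum theorem. It then estimates the intersection of two neighborhoods, and treats the two estimators separately with the help of a theorem on typical distances. Kernels are reached last, through step-function approximations and spectral perturbation theory. In this paper, we prove the same result without these steps.

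\paragraph{Theoretical Contributions.} Let $\lambda>1$ be the leading eigenvalue of the model and let $L=\log_\lambda n$. The simplification has three parts.
\begin{itemize}
\item \textbf{One Landmark for Both Estimators (Theorem~\ref{thm:main} and Proposition~\ref{prop:landmark}):} A landmark at distance about $L$ from one node and at most about $\varepsilon L$ from the other makes both estimates accurate. This replaces the search for a landmark midway between the nodes, and it uses only the landmark sets of size one.
\item \textbf{One Growth Estimate for Both Models (Lemmas~\ref{lem:weights} and~\ref{lem:growth}):} We follow a single number, the weight of the current layer, and bound it only from below. Chebyshev's inequality suffices.
\item \textbf{No Conditioning on Survival (Lemma~\ref{lem:capture}):} Our explorations start from many nodes at once, so they are unlikely to die out. The two query nodes are attached afterwards at a negligible cost in distance.
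\end{itemize}

\subsection{Related Work}

Embeddings by distances to random sets go back to \citet{Bou85} and \citet{Mat96}, and the multiscale scheme studied here is that of \citet{DS10}. The closest work is \citet{LRD26}, together with its predecessor \citep{LRD25}, which treats Erd\H{o}s--R\'enyi graphs by the same growth-and-intersection method. We know of no other proof of the theorem. Earlier, \citet{KB24} used a continuum approximation to derive that $n^{1-\varepsilon}$ individual landmarks give average stretch $1+\varepsilon$ on Erd\H{o}s--R\'enyi graphs.

Using a landmark near one endpoint is a familiar idea in distance oracles \citep{TZ05}, and \citet{KSW09} use it to control both estimates in doubling metrics. By itself it gives an error of twice the distance to the landmark. We avoid the factor two by also prescribing the distance to the other endpoint.

Our tools are standard. Weighting a population by a Perron eigenfunction comes from multitype branching processes \citep{AN72}, and path counting and kernel truncation are used throughout \citet{BJR07}. Stability of the giant component goes back to \citet{LM01} for Erd\H{o}s--R\'enyi graphs, and we use the general form due to \citet{BJR10}. Lemma~\ref{lem:capture} is a version of the usual passage from expansion to concentration \citep{AM85}. The fact that typical distances are asymptotic to $L$ is due to \citet[Theorem~3.14]{BJR07}. We recover it along the way.

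\section{Landmark-Based Embeddings}\label{sec:embed}

Let $G=(V,E)$ be an undirected graph on $n$ nodes with shortest-path distance $d$. Its two largest components are $\Cone$ and $\Ctwo$, and $u\leftrightarrow v$ means $d(u,v)<\infty$. For a node or a set of nodes $A$, we write $N_k(A)$ and $\partial N_k(A)$ for the nodes at distance at most $k$ and exactly $k$ from $A$. Fix an integer $M\ge2$. The integers $r\ge0$ and $R\ge1$ may depend on $n$.

\medskip\noindent\textbf{Local Step.} For each $i=0,\dots,r$, sample $R$ landmark sets, each made of $M^i$ uniform draws from $V$. All draws are independent of each other and of $G$. For every landmark set $S$, a node $u$ records $d(u,S)$ and a nearest element of $S$. The $R$ landmarks sampled for $i=0$ are called \emph{singletons}.

\medskip\noindent\textbf{Global Step.} The lower estimate $\dlo(u_1,u_2)$ is the maximum of $|d(u_1,S)-d(u_2,S)|$ over the landmark sets. The upper estimate $\dup(u_1,u_2)$ is the minimum of $d(u_1,s)+d(u_2,s)$ over the landmarks $s$ recorded by both nodes.

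\medskip
Sparse graphs are disconnected, so a convention for $\infty-\infty$ is needed. We ignore the sets that neither node can reach, and put $\dlo=\infty$ if no set remains. We always have $d\le\dup$. If $u_1$, $u_2$, and a singleton $s$ lie in one component, the triangle inequality gives
\begin{equation}\label{eq:triangle}
d(u_1,s)-d(u_2,s)\le\dlo(u_1,u_2)\le d(u_1,u_2)\le\dup(u_1,u_2)\le d(u_1,s)+d(u_2,s).
\end{equation}

\section{Inhomogeneous Random Graphs}

\subsection{Graph Models}

Each node has a type. Given the types, distinct nodes $i,j$ are joined independently with probability $p_{ij}=p_{ji}$, and we set $p_{ii}=0$.

In the \emph{finite-type model}, there are $n_t$ nodes of type $t\in\{1,\dots,T\}$, where $T$ is fixed. Writing $t(i)$ for the type of $i$, we have $p_{ij}=D_{t(i)t(j)}/n_{t(j)}$ for a non-negative affinity matrix $D$.

In the \emph{kernel model}, the types $x_1,\dots,x_n$ are independent samples from a probability space $(\cX,\mu)$, and $p_{ij}=\min\{\kappa(x_i,x_j)/n,1\}$ for a symmetric measurable $\kappa\ge0$. The associated operator on $L^2(\mu)$ is $(\cT_\kappa f)(x)=\int\kappa(x,y)f(y)\,d\mu(y)$.

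\subsection{Model Assumptions}

Throughout, $G$ satisfies one of the following two assumptions, and $L=\log_\lambda n$.

\begin{assumption}\label{as:finite}
$G$ follows the finite-type model with $n_t/n\to\alpha_t>0$ for every $t$. The matrix $D$ equals, or converges to, an irreducible matrix $D^*$ with Perron eigenvalue $\lambda>1$.
\end{assumption}

\begin{assumption}\label{as:kernel}
$G$ follows the kernel model with $\kappa\in L^2(\mu\times\mu)$ and $\lambda=\|\cT_\kappa\|>1$. The kernel is irreducible: it does not vanish a.e.\ on $A\times(\cX\setminus A)$ for any $A$ with $0<\mu(A)<1$.
\end{assumption}

Since $\cT_\kappa$ is self-adjoint, its norm is its spectral radius. Primitivity implies irreducibility, so both settings of \citet{LRD26} are included. By passing to subsequences, Theorem~\ref{thm:main} also allows $D$ to vary with $n$ in any compact set of irreducible supercritical matrices. We use the following known result.

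\begin{theorem}[\citealp{BJR10}]\label{thm:giant}
Under either assumption:
\begin{enumerate}
\item[(i)] $|\Cone|/n\pto\zeta$ for some $\zeta>0$, and $|\Ctwo|/n\pto0$.
\item[(ii)] For every $c>0$ there is $c'>0$ such that, w.h.p., deleting any set of at most $c'n$ nodes leaves a component with more than $|\Cone|-cn$ nodes.
\end{enumerate}
\end{theorem}

This is contained in Theorems~1.1--1.3 of that paper, which apply whenever the matrices $(np_{ij})$ converge in the cut metric to an irreducible kernel whose operator has norm greater than one. Its Lemma~1.7 and Remark~1.5 cover the kernel model. In the finite-type model, order the nodes by type. The matrices, viewed as step functions, then converge even in $L^1$ to the kernel $D^*_{tt'}/\alpha_{t'}$, whose operator has norm $\lambda$. Theorem~\ref{thm:giant} concerns component sizes only. All estimates on distances and growth rates are proved below.

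\section{Embedding Distortion in IHGs}

\subsection{$(1\pm\varepsilon)$-Approximation Guarantees}

From now on, $u_1,u_2$ are uniformly random nodes, independent of each other, of $G$, and of the landmarks.

\begin{theorem}[Lower- and Upper-Bound Distortion]\label{thm:main}
Let $G$ satisfy Assumption~\ref{as:finite} or~\ref{as:kernel}. Let $\varepsilon\in(0,1)$ and $\varsigma>0$, let $r\ge0$ be arbitrary, and let $R=\Omega(n^{1-\varepsilon+\varsigma})$. Then w.h.p.,
\[
(1-\varepsilon)\,d(u_1,u_2)\le\dlo(u_1,u_2)\le d(u_1,u_2)\le\dup(u_1,u_2)\le(1+\varepsilon)\,d(u_1,u_2).
\]
\end{theorem}

\begin{remark}
This contains Theorems~4.1, 4.2, and~5.2 of \citet{LRD26}, where $r=\lfloor\theta\log_M n\rfloor$ for a suitable $\theta>0$. Their condition on $R$ for the upper estimate is the same as ours. Their condition for the lower estimate is $R=\Omega(n^{1-\theta-\min\{\varepsilon/2,\,\varepsilon-\theta\}+\varsigma})$, which implies ours because $\theta+\min\{\varepsilon/2,\varepsilon-\theta\}\le\varepsilon$.
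\end{remark}

\paragraph{Proof Sketch.} By \eqref{eq:triangle}, one well-placed singleton is enough. The next result supplies it.

\begin{proposition}\label{prop:landmark}
Fix $a\in[0,1)$ and $\delta\in(0,1)$. Let $S$ consist of at least $n^{1-a}$ independent uniform draws from $V$, independent of $(G,u_1,u_2)$. Then w.h.p., if $u_1\leftrightarrow u_2$, some $s\in S$ satisfies
\begin{equation}\label{eq:landmark}
(1-\delta)L\le d(u_1,s)\le L\qquad\text{and}\qquad d(u_2,s)\le(a+\delta)L.
\end{equation}
\end{proposition}

A sphere of radius slightly below $L$ has nearly $n$ nodes on the logarithmic scale, so it carries nearly $n^{1-a}$ landmarks. We continue the exploration from these landmarks alone. After about $aL$ further steps it has reached a positive fraction of the giant component, and almost all of the giant component lies just beyond. The full proofs are in Sections~\ref{pf:landmark} and~\ref{pf:main}.

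\subsection{Average-Case Distortions}

The averaged bounds of \citet[Theorem~4.5]{LRD26} follow in the form below.

\begin{corollary}\label{cor:average}
In the setting of Theorem~\ref{thm:main}, the average of $\min\{\dlo/d,1\}$ over connected pairs of distinct nodes is at least $1-\varepsilon$ w.h.p. If $\Cone$ has diameter $O(\log n)$ w.h.p., then the average of $\dup/d$ over pairs of distinct nodes in $\Cone$ is at most $1+\varepsilon$ w.h.p.
\end{corollary}

The proof is in Section~\ref{pf:average}. The diameter bound, which \citet{LRD26} also use, holds for a fixed finite-type kernel \citep[Theorem~3.16]{BJR07}. The second average has to be restricted to $\Cone$, because $\dup=\infty$ on any small component that contains no landmark.

\subsection{Supporting Lemmas on Neighborhood Growth}

We need four lemmas, proved in Sections~\ref{pf:volume}--\ref{pf:capture}. The first is the usual first-moment bound.

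\begin{lemma}\label{lem:volume}
For fixed $b\in(0,1)$ and a uniformly random node $u$, we have $\E|N_{bL}(u)|\le n^{b+o(1)}$.
\end{lemma}

The second provides an approximate Perron vector whose nonzero entries are of constant order.

\begin{lemma}\label{lem:weights}
For every $\gamma\in(1,\lambda)$ there is $K\ge1$ with the following property. W.h.p.\ there are weights $g_i\in\{0\}\cup[1,K]$, determined by the types and not all zero, such that
\begin{equation}\label{eq:weights}
\sum_{j\in V}q_{ij}g_j\ge\gamma g_i\quad\text{for all }i\in V,\qquad\text{where }q_{ij}=\min\{p_{ij},K/n\}.
\end{equation}
\end{lemma}

Write $g(A)=\sum_{i\in A}g_i$ and $W=\{i:g_i>0\}$. Applying \eqref{eq:weights} to a node of maximum weight shows that $|W|\ge n/K$. Beyond this point the two models need not be distinguished. The third lemma says that the weight of a layer grows geometrically until linearly many nodes have been reached, even when a small set of nodes is forbidden.

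\begin{lemma}\label{lem:growth}
For $1<\beta<\gamma$ and $K\ge1$, there are $\eta,C>0$ with the following property. Fix types and weights as in Lemma~\ref{lem:weights}, and fix disjoint sets $F,X\subseteq V$ with $g(F)>0$ and $|X|\le\eta n$. Let $F_j$ be the set of nodes at distance $j$ from $F$ in $G-X$. Then, with probability at least $1-C/g(F)$,
\[
g(F_j)\ge\beta^jg(F)\qquad\text{for every $j$ such that }|F_0\cup\dots\cup F_j|\le\eta n.
\]
\end{lemma}

The last lemma passes from a positive fraction of the giant component to almost all of it.

\begin{lemma}\label{lem:capture}
Fix $c>0$ and integers $w=w(n)\to\infty$. Let $\xi$ be the maximum of $|\Cone\setminus N_w(A)|/n$ over all $A\subseteq\Cone$ with $|A|\ge cn$, or $0$ if there is no such set. Then $\xi\pto0$.
\end{lemma}

\section{Proofs}

All inequalities below are meant for sufficiently large $n$.

\subsection{Proof of Lemma \ref{lem:volume}}\label{pf:volume}

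We bound the expected number of paths of length $l$ starting at $u$. In the kernel model, the nodes of a path have independent types, so this number is at most $\langle1,\cT_\kappa^l1\rangle\le\lambda^l$. In the finite-type model, let $h$ be the right Perron vector of $D^*$ with smallest entry $1$. Uniformly in $i$,
\begin{equation}\label{eq:perron}
\sum_jp_{ij}h_{t(j)}=(\lambda+o(1))\,h_{t(i)},
\end{equation}
so the number is at most $(\lambda+o(1))^l\max_th_t$. In both cases the sum over $l\le bL$ is at most $n^{b+o(1)}$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}

In the finite-type model, take $g_i=h_{t(i)}$ and use \eqref{eq:perron}. Here $q_{ij}=p_{ij}$ once $K$ is large.

In the kernel model, let $\kappa'=\min\{\kappa,H\}$. Since $\|\cT_\kappa-\cT_{\kappa'}\|\le\|\kappa-\kappa'\|_2\to0$ as $H\to\infty$, we can fix $H$ with $\lambda':=\|\cT_{\kappa'}\|>\gamma$. The operator $\cT_{\kappa'}$ is compact and self-adjoint, so $|\langle f,\cT_{\kappa'}f\rangle|$ attains its maximum $\lambda'$ on the unit sphere. Replacing a maximizer by its absolute value gives an eigenfunction $f\ge0$ with eigenvalue $\lambda'$. We take the version for which $f=\cT_{\kappa'}f/\lambda'$ everywhere. It is bounded because $\kappa'$ is.

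Choose $b>0$ so small that $\mu(f\ge b)>0$ and $\gamma_1:=\lambda'-H\mu(0<f<b)>\gamma$. Put $\varphi=(f/b)\one_{\{f\ge b\}}$ and $K=\max\{H,\sup\varphi\}$. Then $\varphi$ takes values in $\{0\}\cup[1,K]$, and $\varphi\ge f/b-\one_{\{0<f<b\}}$. Wherever $\varphi(x)>0$, we therefore have
\[
(\cT_{\kappa'}\varphi)(x)\ge\lambda'\varphi(x)-H\mu(0<f<b)\ge\gamma_1\varphi(x)\ge\gamma\varphi(x)+(\gamma_1-\gamma).
\]
Set $g_i=\varphi(x_i)$. W.h.p.\ these are not all zero. Given $x_i$, the variables $\kappa'(x_i,x_j)g_j$ with $j\ne i$ are independent, lie in $[0,K^2]$, and have mean $(\cT_{\kappa'}\varphi)(x_i)$. By Hoeffding's inequality, $n^{-1}\sum_{j\ne i}\kappa'(x_i,x_j)g_j\ge\gamma g_i$ except with probability $e^{-\Omega(n)}$. Since $q_{ij}\ge\kappa'(x_i,x_j)/n$ for $j\ne i$, a union bound over $i$ gives \eqref{eq:weights}. \qed

\subsection{Proof of Lemma \ref{lem:growth}}

Choose $\eta\in(0,1/K)$ so small that $\gamma':=(1-K\eta)(\gamma-2K^2\eta)>\beta$. Condition on $F_0,\dots,F_j$, and suppose that their union has at most $\eta n$ nodes and that $g(F_j)\ge\beta^jg(F)$. The set $Y=V\setminus(X\cup F_0\cup\dots\cup F_j)$ omits at most $2\eta n$ nodes, and no pair between $F_j$ and $Y$ has been examined.

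For $y\in Y$, let $z_y=\sum_{i\in F_j}q_{iy}\le K\eta$. The nodes $y\in Y$ join $F_{j+1}$ independently, each with probability at least $1-e^{-z_y}\ge(1-K\eta)z_y$. Every term of the sum in \eqref{eq:weights} is at most $K^2/n$, so the conditional mean $\nu$ of $g(F_{j+1})$ satisfies
\[
\nu\ge(1-K\eta)\sum_{i\in F_j}\sum_{y\in Y}q_{iy}g_y\ge(1-K\eta)\sum_{i\in F_j\cap W}(\gamma g_i-2K^2\eta)\ge\gamma'g(F_j).
\]
The conditional variance is at most $K\nu$. By Chebyshev's inequality, the conditional probability that $g(F_{j+1})<\beta g(F_j)$ is at most
\[
\frac{K}{(1-\beta/\gamma')^2\,\nu}\le\frac{K}{(1-\beta/\gamma')^2}\cdot\frac{\beta^{-j}}{g(F)}.
\]
This bounds the probability that the conclusion first fails at $j+1$. Summing over $j\ge0$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:capture}}\label{pf:capture}

Decreasing $c$ can only increase $\xi$, so it suffices to show that $\xi<c$ w.h.p.\ for every $c>0$. Suppose that $A\subseteq\Cone$ and $\Cone\setminus N_w(A)$ both have at least $cn$ nodes. One of the layers $\partial N_1(A),\dots,\partial N_w(A)$ has at most $n/w=o(n)$ nodes, and deleting it separates these two sets. Every remaining component then has at most $\max\{|\Cone|-cn,|\Ctwo|\}$ nodes, and $|\Cone|-cn\ge cn$. By Theorem~\ref{thm:giant}, this happens with probability $o(1)$. \qed

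\subsection{Proof of Proposition \ref{prop:landmark}}\label{pf:landmark}

For a small constant $\rho>0$, put
\[
\beta=\lambda^{1-\rho},\qquad k=\lfloor(1-\rho)L\rfloor,\qquad \ell=\lceil(a+4\rho)\log_\beta n\rceil,\qquad w=\lfloor\rho L\rfloor.
\]
We choose $\rho$ so small that $a+3\rho<1$ and
\begin{equation}\label{eq:radii}
(1-\delta)L\le k-w,\qquad k+w\le L,\qquad \ell+w\le(a+\delta)L.
\end{equation}
Fix $\gamma\in(\beta,\lambda)$, and take $K,\eta,C$ from Lemmas~\ref{lem:weights} and~\ref{lem:growth}. We work on the event that the weights exist, and absorb its complement into the $o(1)$ terms. Fix a large integer $m$. Given the types, let $U$ be a uniformly random $m$-element subset of $W$, independent of everything else.

\paragraph{Step 1. A Sphere with Many Landmarks.}
Each node lies in $U$ with probability at most $mK/n$, independently of the edges. Lemma~\ref{lem:volume} and Markov's inequality therefore give $|N_k(U)|\le\eta n$ w.h.p. Apply Lemma~\ref{lem:growth} with starting set $U$ and no forbidden nodes. Since $g(U)\ge m$, with probability at least $1-C/m-o(1)$ we have
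\begin{equation}\label{eq:sphere}
|N_k(U)|\le\eta n\qquad\text{and}\qquad|W\cap\partial N_k(U)|\ge\beta^k/K\ge n^{1-2\rho}.
\end{equation}
Let $F=S\cap\partial N_k(U)$. Each event $\{v\in S\}$ has probability at least $1-\exp(-n^{-a})\ge n^{-a}/2$. These events are pairwise negatively correlated, because $1-2/n\le(1-1/n)^2$. Given the types, $G$, and $U$ satisfying \eqref{eq:sphere}, the variable $|F\cap W|$ thus has mean at least $n^{1-a-2\rho}/2$ and variance at most its mean. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{eq:seed}
g(F)\ge|F\cap W|\ge n^{1-a-3\rho}.
\end{equation}

\paragraph{Step 2. Restarting from the Landmarks.}
Now condition only on the types, $U$, $S$, and the layers $\partial N_j(U)$ for $j\le k$, and suppose that \eqref{eq:sphere} and \eqref{eq:seed} hold. Put $X=N_k(U)\setminus F$. Finding these layers examines only pairs with an endpoint in $N_{k-1}(U)\subseteq X$, so the edges of $G-X$ keep their original law. Hence Lemma~\ref{lem:growth} applies to $F$ and $X$, with failure probability $C/g(F)=o(1)$. The inequality $g(F_\ell)\ge\beta^\ell g(F)\ge n^{1+\rho}$ is impossible, since $g(V)\le Kn$. We conclude that, with overall probability at least $1-C/m-o(1)$,
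\begin{equation}\label{eq:linear}
|N_\ell(F)|\ge|F_0\cup\dots\cup F_\ell|>\eta n.
\end{equation}

\paragraph{Step 3. Many Good Centers.}
Let $c=\min\{\eta/m,\,1/(2mK)\}$, and define
\[
B(u)=N_\ell\bigl(S\cap\partial N_k(u)\bigr),\qquad A=\{u\in V:|B(u)|\ge cn\}.
\]
These sets depend only on $G$ and $S$. Every node of $F$ is at distance exactly $k$ from some $u\in U$, so $N_\ell(F)\subseteq\bigcup_{u\in U}B(u)$. Thus \eqref{eq:linear} implies that $U$ meets $A$. On the other hand, given the types, $G$, and $S$ with $|A|<cn$, the set $U$ meets $A$ with probability at most $mKc\le1/2$. Therefore
\[
\PR(|A|<cn)\le2\,\PR(U\cap A=\varnothing)+o(1)\le2C/m+o(1).
\]

\paragraph{Step 4. Attaching the Query Nodes.}
Fix $G$ and $S$ with $|A|\ge cn>|\Ctwo|$. Since $B(u)$ lies in the component of $u$, the set $A$ and the sets $B(u)$ for $u\in A$ all lie in $\Cone$. Let $u$ be the node of $A$ nearest to $u_1$, with ties broken by label. Then $u_2$ is independent of $u$. With $\xi$ as in Lemma~\ref{lem:capture}, each of the events
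\[
u_1\in\Cone\setminus N_w(A)\qquad\text{and}\qquad u_2\in\Cone\setminus N_w(B(u))
\]
has probability at most $\xi$. The event that $u_1$ and $u_2$ share a component other than $\Cone$ has probability at most $|\Ctwo|/n$.

Suppose that $u_1\leftrightarrow u_2$ and that none of these three events occurs. Then $d(u_1,u)\le w$, and some $s\in S$ has $d(u,s)=k$ and $d(u_2,s)\le\ell+w$. By \eqref{eq:radii}, this $s$ satisfies \eqref{eq:landmark}. Since $\xi\pto0$ and $|\Ctwo|/n\pto0$, the conclusion of the proposition fails with probability at most $2C/m+o(1)$. The constant $C$ does not depend on $m$, and $m$ was arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\paragraph{Connected Pairs.}
Choose $a$ with $\max\{0,\varepsilon-\varsigma\}<a<\varepsilon$, so that $R\ge n^{1-a}$. Then choose $\delta\in(0,1)$ so small that
\[
1-a-2\delta\ge(1-\varepsilon)(1+\delta)\qquad\text{and}\qquad1+a+\delta\le(1+\varepsilon)(1-\delta).
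\]
Outside an event of probability $o(1)$, the following three facts hold whenever $u_1\leftrightarrow u_2$. First, $d(u_1,u_2)\ge(1-\delta)L$, by Lemma~\ref{lem:volume}. Second, $d(u_1,u_2)\le(1+\delta)L$, by Proposition~\ref{prop:landmark} applied to $n$ auxiliary draws with $0$ in place of $a$. Third, some singleton $s$ satisfies \eqref{eq:landmark}, by the same proposition applied to the singletons. Now \eqref{eq:triangle} gives $\dlo\le d\le\dup$ and
\begin{align*}
\dlo(u_1,u_2)&\ge(1-a-2\delta)L\ge(1-\varepsilon)\,d(u_1,u_2),\\
\dup(u_1,u_2)&\le(1+a+\delta)L\le(1+\varepsilon)\,d(u_1,u_2).
\end{align*}

\paragraph{Disconnected Pairs.}
Here $d=\dup=\infty$, and it remains to check that our convention gives $\dlo=\infty$ w.h.p. Fix $G,u_1,u_2$, and let the two components have $qn$ nodes in total. Call a draw that lands in them a \emph{hit}. If $\dlo<\infty$, then some landmark set has at least two hits, and no landmark set has exactly one. We show that one of these two events is unlikely. Put $\tau=R^{-2/3}$.

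If $M^rq\le\tau$, the first event has probability at most $R\sum_{i\le r}(M^iq)^2\le2R\tau^2\to0$. Otherwise, let $\sigma=M^i$ be the smallest size with $\sigma q>\tau$. Then $\sigma=1$ or $\sigma q\le M\tau$, so a set of $\sigma$ draws has exactly one hit with probability $\sigma q(1-q)^{\sigma-1}\ge\tau/2$. The second event then has probability at most $e^{-R\tau/2}\to0$. Both bounds are uniform in $q$. \qed

\subsection{Proof of Corollary \ref{cor:average}}\label{pf:average}

Theorem~\ref{thm:main} applies with the same $R$ to any $\varepsilon'$ with $\max\{0,\varepsilon-\varsigma\}<\varepsilon'<\varepsilon$. Call a pair \emph{bad} if it violates the conclusion for $\varepsilon'$. By Markov's inequality there are $o(n^2)$ bad pairs w.h.p., while $\Cone$ contains $\Omega(n^2)$ pairs. This proves the first claim.

For the second, w.h.p.\ some singleton lies in $\Cone$, so $\dup=O(\log n)$ throughout $\Cone$. The bad pairs with $d>L/2$ then have $\dup/d=O(1)$. By Lemma~\ref{lem:volume}, w.h.p.\ at most $n^{7/4}$ pairs have $1\le d\le L/2$, and those in $\Cone$ have $\dup/d=O(\log n)$. The average is thus at most $1+\varepsilon'+o(1)$. \qed

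\section{Conclusion}

Both distortion guarantees, for finite types and for $L^2$ kernels, come from one singleton landmark that is near one query node and at nearly the typical distance from the other. The larger landmark sets play no part in reaching the exponent $1-\varepsilon$, and aperiodicity is not needed. Apart from the independence of the edges, the proof uses the model only through the volume bound of Lemma~\ref{lem:volume}, the weights of Lemma~\ref{lem:weights}, and Theorem~\ref{thm:giant}. It therefore applies to any random graph with independent edges that has these three properties.

\end{document}
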